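# Proving the d-separation Criterion for Path Diagrams by Counting Equations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A linear structural equation model (SEM) expresses each variable as a linear function of other variables plus an error term. Its path diagram records which coefficients and which error covariances are non-zero. The main theorem of Spirtes, Richardson, Meek, Scheines and Glymour (1998) says that d-separation in this diagram forces a partial correlation to vanish, even when the model has both feedback and correlated errors. Its converse says that the diagram forces no other partial correlation to vanish.

A proof of these results has to deal with three problems:

- Correlated errors cannot always be replaced by one latent common cause for each correlated pair.
- With feedback there is no causal order on which to do induction, and sums over paths need not converge.
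- In the converse, the contributions of different d-connecting paths may cancel.

This paper gives a proof in which the first two problems do not arise. A partial correlation vanishes exactly when a certain homogeneous linear system has a non-zero solution. Under d-separation, setting some unknowns to zero leaves fewer equations than unknowns, so there is such a solution. The same system proves the converse, because formally giving the conditioning variables error variance −1 removes all cancellation.

Section 2 compares the argument with earlier ones, section 3 states the theorems, and section 4 illustrates them. Section 6 contains the complete proofs, which assume no result about graphical models.

## 2. Problems in Proving the Criterion

### 2.1. Eliminating Correlated Errors

Spirtes et al. (1998) construct, for each d-separation statement, a latent variable model with uncorrelated errors. Their Lemmas 4–9 show that the construction preserves both the covariances and that statement. They then invoke the theorem for cyclic directed graphs (Spirtes 1995, Koster 1996). Their converse likewise rests on the directed case.

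### 2.2. Marginalizing and Factoring

Koster (1999) gave a direct proof using a class of graphs closed under marginalization. Zhao (2024) treats marginalization and separation by a matrix algebra of walks.

The shortest earlier route that I know adapts the moralization argument of Lauritzen et al. (1990). See Richardson (2003) for double-headed arrows, and Forré and Mooij (2017) for feedback with dependent errors. Written out in full, it has four steps:

1. Restrict the model to the ancestors of the variables in question, and check that the restricted equations determine their marginal distribution.
2. Factor the density of that model, or invert its covariance matrix, using the connected components of the double-headed arrows. This yields an undirected graph.
3. Show that d-separation implies separation in this graph. One must reroute walks at colliders that are ancestors only of the endpoints, and then remove repeated vertices.
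4. Deduce the zero partial correlation from undirected separation.

The proof below keeps only the removal of repeated vertices. A change of variables and a count replace everything else.

### 2.3. Trek Separation

The work closest in spirit is Sullivant, Talaska and Draisma (2010), which characterizes the vanishing minors of the covariance matrix using the Cauchy–Binet formula, the Gessel–Viennot–Lindström lemma and Menger's theorem. For cyclic versions see Spirtes (2013) and Dadgostari and Nazemi (2026). Obtaining the d-separation theorem in this way also requires a translation between d-separation and trek separation. Sullivant et al. credit Y. Di with a combinatorial translation for directed acyclic graphs.

I use the same minor as Sullivant et al. My two unknowns per vertex correspond to their doubled graph, and my set $\mathbf H$ splits the conditioning set as their criterion does. No determinant expansion or flow theorem is needed.

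### 2.4. Other Sources

Lemma 2, which restates d-separation in terms of walks, is known (see Koster 2002, and Zhao 2024, Proposition 6). The sets in the proof of Theorem 1 are essentially those marked by the Bayes-Ball algorithm (Shachter 1998; see also Geiger, Verma and Pearl 1990). The passage from one non-zero value of a polynomial to almost all parameter values is as in Spirtes, Glymour and Scheines (1993) and Meek (1995).

The contributions here are the counting argument and the use of negative error variances in the converse. I know of no earlier proof that uses either.

## 3. Linear SEMs and d-separation

A **SEM** $M$ consists of equations

$$X_i=\sum_{j\ne i} b_{ij}X_j+\varepsilon_i \qquad (i=1,\dots,n)$$

and a covariance matrix $\Omega=(\omega_{ij})$ for the errors. Write $B=(b_{ij})$, with $b_{ii}=0$. As in Spirtes et al. (1998), the equations are assumed to have a reduced form, and all variances and partial variances to be finite and positive. That is, $I-B$ is invertible, and the covariance matrix of the variables,

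$$\Sigma=(I-B)^{-1}\,\Omega\,(I-B)^{-\top},$$

is positive definite. The errors need not be Gaussian, and the feedback need not be stable.

The **path diagram** $G(M)$ has vertices $1,\dots,n$. For $i\neq j$, it contains $j\to i$ exactly when $b_{ij}\ne0$, and $i\leftrightarrow j$ exactly when $\omega_{ij}\ne0$. It may have directed cycles, and several edges between two vertices. If $i=j$ or $i\to\cdots\to j$, then $i$ is an **ancestor** of $j$ and $j$ is a **descendant** of $i$. The set of ancestors of members of $\mathbf Z$ is $\mathbf{An}(\mathbf Z)$.

A **walk** is a sequence $v_0,e_1,v_1,\dots,e_m,v_m$, with $m\ge0$, in which $e_k$ is an edge between $v_{k-1}$ and $v_k$. Vertices and edges may repeat. A **path** is a walk with no repeated vertex. An interior occurrence $v_k$ is a **collider** if both $e_k$ and $e_{k+1}$ have arrowheads at it, and a **non-collider** otherwise.

Throughout, $x$ and $y$ are distinct vertices outside a set of vertices $\mathbf Z$. A walk is **d-connecting** if all its colliders are in $\mathbf{An}(\mathbf Z)$ and none of its non-colliders is in $\mathbf Z$. The vertices $x$ and $y$ are **d-separated** given $\mathbf Z$ if no d-connecting *path* joins them. The partial correlation of $X_x$ and $X_y$ given the variables indexed by $\mathbf Z$ is written $\rho(x,y.\mathbf Z)$.

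The first theorem is the main theorem of Spirtes et al. (1998).

**Theorem 1:** For every SEM $M$, d-separation of $x$ and $y$ given $\mathbf Z$ in $G(M)$ implies $\rho(x,y.\mathbf Z)=0$.

The second is its converse, in the form stated in their section 3. The **parameters** of a diagram are the entries of $B$ and $\Omega$ attached to its edges, together with the $\omega_{ii}$.

**Theorem 2:** Suppose $x$ and $y$ are not d-separated given $\mathbf Z$ in a path diagram $G$. Then some SEM with path diagram $G$ has $\rho(x,y.\mathbf Z)\ne0$. Indeed, this holds for Lebesgue almost all parameter values that define a SEM with diagram $G$.

## 4. Applications

### 4.1. A Model with Feedback and Correlated Errors

The running example of Spirtes et al. (1998), with its variables numbered, is

$$X_1=\varepsilon_1,\quad X_2=\varepsilon_2,\quad X_3=.2X_2+.8X_4+\varepsilon_3,\quad X_4=-.5X_3+.1X_5+\varepsilon_4,\quad X_5=\varepsilon_5.$$

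The errors have unit variances, and their only non-zero covariance is $\omega_{12}=.5$. Vertices $2$ and $5$ are d-separated given $\{3,4\}$.

The proof of Theorem 1 looks for a multiple $R=\sum_i t_i\varepsilon_i$ of the residual of $X_2$ on $X_3$ and $X_4$, together with its covariances $c_i=\mathrm{Cov}(X_i,R)$. Here it keeps four unknowns, $t_2,t_3,c_1,c_2$, and only three equations remain:

$$c_1=.5\,t_2,\qquad c_2=t_2,\qquad 0=.2\,c_2+t_3.$$

Taking $t_2=1$ gives

$$R=\varepsilon_2-.2\,\varepsilon_3=1.04X_2-.2X_3+.16X_4.$$

This is uncorrelated with $X_3$, $X_4$ and $X_5$, so $\rho(2,5.\{3,4\})=0$.

### 4.2. Conditional Independence

With jointly Gaussian errors, two sets of variables are independent given a third exactly when all the partial correlations between their members vanish. Two sets are d-separated when all pairs of their members are. Theorem 1 therefore gives the global Markov property for sets. Since there are finitely many triples $(x,y,\mathbf Z)$, Theorem 2 shows that almost every Gaussian SEM with a given diagram has no further conditional independences.

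## 5. Conclusion

Both directions of the d-separation criterion can be read from one linear system whose coefficients are the model's own parameters. Under d-separation the system has a surplus unknown. Under d-connection, one choice of signs leaves it with only the zero solution. Neither argument needs a separate construction for feedback or correlated errors.

## 6. Proofs of Main Results

Let $\Delta$ be the determinant of the submatrix of $\Sigma$ with rows $y,\mathbf Z$ and columns $x,\mathbf Z$. In a SEM, the Schur complement formula gives

$$\Delta=\det(\Sigma_{\mathbf{ZZ}})\,\bigl(\Sigma_{yx}-\Sigma_{y\mathbf Z}\Sigma_{\mathbf{ZZ}}^{-1}\Sigma_{\mathbf Zx}\bigr).$$

The first factor is positive (it is $1$ if $\mathbf Z$ is empty), and the second is the partial covariance. Hence $\rho(x,y.\mathbf Z)=0$ if and only if $\Delta=0$.

The definitions of $\Sigma$ and $\Delta$ make sense for any real $B$ and $\Omega$ with $I-B$ invertible, and the first lemma holds in that generality.

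**Lemma 1:** $\Delta=0$ if and only if the following system has a non-zero solution $(t,c)\in\mathbb R^n\times\mathbb R^n$:

$$t_i=\sum_j b_{ji}t_j \qquad\text{for } i\notin\mathbf Z\cup\{x\}, \tag{1}$$

$$c_i=\sum_j b_{ij}c_j+\sum_j\omega_{ij}t_j \qquad\text{for all } i, \tag{2}$$

$$c_i=0 \qquad\text{for } i\in\mathbf Z\cup\{y\}. \tag{3}$$

**Proof.** Make the invertible substitution $a=(I-B)^{\top}t$. Then (1) says that $a$ vanishes outside $\mathbf Z\cup\{x\}$, and (2) says that $c=(I-B)^{-1}\Omega t=\Sigma a$. So (3) says that $\Sigma a$ vanishes on $\mathbf Z\cup\{y\}$. The non-zero solutions thus correspond to the non-zero null vectors of the submatrix defining $\Delta$. ∴

Call a walk **open** if all its colliders are in $\mathbf Z$ and none of its non-colliders is.

**Lemma 2:** There is an open walk from $x$ to $y$ if and only if there is a d-connecting path from $x$ to $y$.

**Proof.** An open walk is d-connecting, so if one exists we may take a shortest d-connecting walk from $x$ to $y$. Suppose that $v_k=v_l=v$ with $k<l$, and cut out the part between these occurrences. If $k=0$ or $l=m$, the result is still d-connecting. Otherwise only the new occurrence of $v$, between $e_k$ and $e_{l+1}$, needs checking.

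- If $v\in\mathbf Z$, both old occurrences were colliders, so the new one is a collider.
- If $v\in\mathbf{An}(\mathbf Z)\setminus\mathbf Z$, it is allowed to be either a collider or a non-collider.
- If $v\notin\mathbf{An}(\mathbf Z)$, no descendant of $v$ is a collider on the old walk. So if $e_k$ has an arrowhead at $v$, then all later edges, including $e_{l+1}$, are directed edges pointing forward. The new occurrence is therefore a non-collider.

In every case we obtain a shorter d-connecting walk, which is a contradiction. So the shortest one is a path.

Conversely, take a d-connecting path. At each collider $v\notin\mathbf Z$, insert a shortest directed path from $v$ to $\mathbf Z$, followed by the same path in reverse. The resulting walk is open. ∴

**Theorem 1:** For every SEM $M$, d-separation of $x$ and $y$ given $\mathbf Z$ in $G(M)$ implies $\rho(x,y.\mathbf Z)=0$.

**Proof.** Consider the open walks starting at $x$, including the walk with no edges. Define:

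- $\mathbf C$, the vertices outside $\mathbf Z$ at which such a walk ends;
- $\mathbf T$, the vertices outside $\mathbf Z$ at which such a walk ends without an arrowhead;
- $\mathbf H$, the vertices in $\mathbf Z$ at which such a walk ends with an arrowhead.

Then $x\in\mathbf T\subseteq\mathbf C$, and $y\notin\mathbf C$ by Lemma 2.

A walk witnessing $j\in\mathbf C$ stays open when extended by an edge $j\to i$. A walk witnessing $j\in\mathbf T\cup\mathbf H$ stays open when extended by an edge with an arrowhead at $j$. Hence:

(a) If $j\in\mathbf T\cup\mathbf H$, $b_{ji}\neq0$ and $i\notin\mathbf Z$, then $i\in\mathbf T$.

(b) If $j\in\mathbf C$ and $b_{ij}\ne0$, or if $j\in\mathbf T\cup\mathbf H$ and $\omega_{ij}\ne0$, then $i\in\mathbf C\cup\mathbf H$. (For $i=j$, use $\mathbf T\subseteq\mathbf C$.)

Set $t_j=0$ for $j\notin\mathbf T\cup\mathbf H$, and $c_j=0$ for $j\notin\mathbf C$. Then (3) holds, and there remain

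$$|\mathbf T|+|\mathbf H|+|\mathbf C|$$

unknowns. By (a), equation (1) reads $0=0$ unless $i\in\mathbf T\setminus\{x\}$. By (b), equation (2) reads $0=0$ unless $i\in\mathbf C\cup\mathbf H$. So there remain at most

$$(|\mathbf T|-1)+|\mathbf C|+|\mathbf H|$$

equations. A homogeneous linear system with fewer equations than unknowns has a non-zero solution. By Lemma 1, $\Delta=0$. ∴

**Theorem 2:** Suppose $x$ and $y$ are not d-separated given $\mathbf Z$ in a path diagram $G$. Then some SEM with path diagram $G$ has $\rho(x,y.\mathbf Z)\ne0$. Indeed, this holds for Lebesgue almost all parameter values that define a SEM with diagram $G$.

**Proof.** The parameter values that define a SEM with diagram $G$ form an open set. It is non-empty, since we may take $\omega_{ii}=1$ and all edge parameters small and non-zero. By Cramer's rule, $\det(I-B)^{2|\mathbf Z|+2}\Delta$ is a polynomial in the parameters, and a non-zero polynomial vanishes only on a set of measure zero. It therefore suffices to find one real parameter value with $I-B$ invertible and $\Delta\ne0$. This value need not define a SEM.

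Put $\omega_{ii}=-1$ for $i\in\mathbf Z$, and give every other parameter the value $s=1/(4n)$. The matrix $B$ is non-negative with row sums less than $1$, so $I-B$ is invertible. Suppose $\Delta=0$, and take a non-zero solution of (1)–(3). Since $c$ vanishes on $\mathbf Z$, it satisfies

$$t_i=s\sum_{j:\,i\to j}t_j \qquad (i\notin\mathbf Z\cup\{x\}), \tag{4}$$

$$c_i=s\,t_i+s\sum_{j\notin\mathbf Z:\,j\to i}c_j+s\sum_{j:\,j\leftrightarrow i}t_j \qquad (i\notin\mathbf Z), \tag{5}$$

$$t_i=s\sum_{j\notin\mathbf Z:\,j\to i}c_j+s\sum_{j:\,j\leftrightarrow i}t_j \qquad (i\in\mathbf Z). \tag{6}$$

Let the vector $u$ list all the $t_i$ and the $c_i$ with $i\notin\mathbf Z$. Each coordinate except $t_x$ is the left side of exactly one of these equations. Thus $u=t_xe+Qu$, where $e$ is the unit vector for the coordinate $t_x$, and $Q$ is a square matrix of order at most $2n$ with entries $0$ or $s$. The row sums of $Q$ are at most $1/2$, so

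$$u=t_x\sum_{k\ge0}Q^ke.$$

As $u\ne0$, we may rescale so that $t_x=1$, and then $u\ge0$. Consequently, one positive term on the right of (4), (5) or (6) makes the left side positive.

By Lemma 2 there is an open walk from $x$ to $y$. We show by induction along it that, at each occurrence of a vertex $i$:

- $c_i>0$ if $i\notin\mathbf Z$;
- $t_i>0$ if $i\in\mathbf Z$, or if the walk does not arrive there with an arrowhead.

At the start, $t_x=1$, and $c_x>0$ by (5). Now consider a step from $j$ to $i$. If the edge is $j\to i$, then $j\notin\mathbf Z$, so $c_j>0$. If the edge has an arrowhead at $j$, then by openness either $j\in\mathbf Z$ or the walk did not arrive at $j$ with an arrowhead, so $t_j>0$.

For an edge $j\to i$ or $j\leftrightarrow i$, it follows that $c_i>0$ by (5) when $i\notin\mathbf Z$, and that $t_i>0$ by (6) when $i\in\mathbf Z$. For an edge $j\leftarrow i$, the vertex $i$ is a non-collider or is $y$, so $i\notin\mathbf Z$. Then $t_i>0$, by (4) or because $i=x$, and $c_i>0$ by (5). This completes the induction.

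At the end of the walk we obtain $c_y>0$, contradicting (3). Hence $\Delta\ne0$ at the chosen parameter value. ∴
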